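# When can conformal novelty detection be fully derandomized? A sharp threshold in the size of the test set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split-conformal novelty detection controls the false discovery rate (FDR) with any learning algorithm, but its discoveries depend on a random split of the reference data. Averaging e-values over several splits reduces this randomness, at a cost in computation and often in power. We determine what it costs to remove it. The answer changes abruptly when the number of test inliers crosses the size of the training set. Slightly above this point, a fixed splitting rule, which uses neither a seed nor the order of the observations, reproduces the FDR and power of the random split with one model fit, simultaneously for all learners and distributions. Below it, any such FDR-controlling method needs a number of fits exponential in the deficit, or else it has trivial power with some learner that is almost always perfect. We find the optimal trade-off between fits and random bits up to a polynomial factor, and we prove a similar barrier to resisting a hostile choice of seed. For one-class learners and independent data the transition occurs earlier, at a point determined by the mutual information of a Poisson channel.

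## 1 Introduction

### 1.1 Background and motivation

Given a reference sample of inliers and a batch of test points, conformal inference turns any learning algorithm into a novelty detector with FDR control (Bates et al., 2023; Marandon et al., 2024). One part of the reference sample trains a model and the rest calibrates it. The division is random, so two analysts with the same data may report different outliers, and one analyst may try several divisions.

Bashari et al. (2023) reduce this randomness by averaging conformal e-values over repeated splits. They identify two limitations: the model must be fitted many times, and power may be lost. Their output also remains random unless the average runs over all the exponentially many splits.

The obvious shortcuts do not solve the problem. Fixing the software seed only transfers the randomness to the order of the rows. Sorting the rows first does remove the randomness, but the split then depends on the data and the proof of FDR control fails. This paper asks whether the randomness can be removed while keeping both guarantees of the random split: validity with every learner, and power with every good learner.

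### 1.2 Main contributions

Suppose that $k$ of the $n$ reference points are used for training and that the test set contains $m_0$ inliers. We show that the cost of derandomization is

$$
\kappa=\kappa(m_0)=\binom{n+m_0}{k}\Big/\binom{n+m_0}{n}. \tag{1}
$$

This quantity decreases in $m_0$, equals one at $m_0=k$, and changes geometrically near that point:

$$
\kappa(k-d)=\prod_{i=0}^{d-1}\frac{n-i}{k-i}\ge\Big(\frac nk\Big)^d,
\qquad
\kappa(k+d)=\prod_{i=1}^{d}\frac{k+i}{n+i}. \tag{2}
$$

If $\kappa$ is small, derandomization is free. One deterministic split has essentially the same FDR and power as a random split (Theorem 3.1), so both limitations above disappear.

If $\kappa$ is large, every method with $K$ fits and $B$ possible seeds needs $KB\gtrsim\kappa$ (Theorem 3.3). This is tight up to a polynomial factor along the whole trade-off curve. The matching procedure controls the FDR exactly and approximates the average of e-values over all splits (Theorem 3.4). For small test sets, exponentially many fits are also needed to withstand an analyst who chooses the seed (Theorem 3.5).

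Finally, we locate the transition for independent data and learners that never see the test set (Theorem 3.6). With an even split and few outliers, one deterministic fit suffices once the test set exceeds about 3.7% of the reference set. Below that size, exponentially many are needed.

### 1.3 Related work

Derandomization by averaging e-values is due to Ren and Barber (2024), and it relies on the eBH filter of Wang and Ramdas (2022). Ramdas (2026) summarizes repeated analyses by graded discoveries. Ramdas and Manole (2023) discuss the risks of external randomization. Papamichalis et al. (2026) study agreement between conformal predictors built from different samples, whereas we keep the sample fixed.

The closest deterministic method is the full conformal novelty detector of Lee, Popov and Ren (2026). It controls the FDR exactly, but it trains on different inputs and need not inherit the power of the random split. Our lower bound applies to it. The validity proof for Theorem 3.4 uses their idea of conditioning on the reference set together with one test point.

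Drawing an algorithm's randomness from its own input is a known idea in complexity theory (Goldreich and Wigderson, 2002; Gabizon and Hassidim, 2010; Shaltiel, 2011). Here the input that generates the split must also stay hidden from the learner, which is what produces the threshold. Angel, Holroyd and Soo (2011) study deterministic thinning of Poisson processes with known intensities.

Our lower bounds alter a learner on the inputs that a procedure examines, in the spirit of Kim and Barber (2023). Theorem 3.6 also uses the Ramsey reduction to comparison-based algorithms (Moran, Snir and Manber, 1985) and the idea of soft covering (Wyner, 1975; Han and Verdú, 1993).

## 2 Relevant technical background

### 2.1 Notation and problem setup

The reference set $D$ consists of $n$ inliers in $\mathbb R^d$. The test set $T$ consists of $m_0$ inliers and $m_1$ outliers, with $m=m_0+m_1\ge1$. Write $W=D\cup T$, $N=n+m$ and $N_0=n+m_0$. The training and calibration sizes are $k\ge1$ and $c=n-k\ge1$. We order $\mathbb R^d$ through a fixed measurable injection into $\mathbb R$.

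**Assumption 2.1.** Given the outliers, the $N_0$ inliers are exchangeable.

Our positive results assume that the $N$ observations are almost surely distinct. If ties have probability $\tau$, one can report no discoveries when they occur, and the error bounds grow by at most $2\tau$. The distributions in our negative results have arbitrarily small $\tau$.

A *learner* $\mathcal A$ maps two finite sets $(S,S')$ to a score function on $\mathbb R^d$. Here $S$ is treated as inliers and $S'$ as unlabeled. A *one-class* learner ignores $S'$. Learners are deterministic, so any internal seed is part of the learner.

A *procedure with $K$ fits and $B$ seeds* receives the unordered sets $D$ and $T$, and an independent seed $z$ uniform on $[B]$. It calls the learner at most $K$ times and returns a subset of $T$. The calls may be adaptive and may involve any finite sets, including test points and artificial points. Other computation is free, and all maps are assumed measurable.

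A procedure is *seed-free* if $B=1$. Its algorithmic variance, in the sense of Bashari et al. (2023), is then zero on every data set, even if the rows are reshuffled between analyses.

### 2.2 Review of FDR control with a random split

Given a $k$-subset $S$ of $D$, fit $s=\mathcal A(S,W\setminus S)$ and compute

$$
p_j=\frac{1+\#\{i\in D\setminus S: s(i)\ge s(j)\}}{c+1},\qquad j\in T.
$$

Then apply the BH filter (Benjamini and Hochberg, 1995) at level $\alpha\in(0,1)$. The *random split* chooses $S$ uniformly. This is `AdaDetect` (Marandon et al., 2024), or the method of Bates et al. (2023) if the learner is one-class. Under Assumption 2.1 its FDR is at most $\alpha m_0/m$; tied scores are covered after Lemma S1.

The *outcome* of an analysis is the pair formed by its numbers of false and true discoveries. The law of the outcome determines the FDR and the power.

We say that the learner *separates* on a split if it scores all outliers one and all inliers zero. In that case BH discovers exactly the outliers, provided that

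$$
m_1\ge \frac{m}{\alpha(c+1)}. \tag{3}
$$

### 2.3 Review of derandomization with e-values

Let $n_{\rm cal}(t)$ and $n_{\rm test}(t)$ count the calibration and test scores that are at least $t$. Fix $\alpha_{\rm bh}\in(0,1)$. Let $\hat t$ be the smallest calibration or test score with $m\,n_{\rm cal}(t)\le\alpha_{\rm bh}\,c\,n_{\rm test}(t)$, or $\infty$ if there is none. Bashari et al. (2023) define

$$
e_j(S,D)=(c+1)\,\frac{\mathbb 1\{s(j)\ge\hat t\}}{1+n_{\rm cal}(\hat t)}, \tag{4}
$$

average over splits, and apply eBH.

At level $a$, eBH returns the largest set $R$ whose e-values are all at least $m/(a|R|)$. This set contains every other set with that property. Its FDR is at most $am_0/m$ if each null e-value has mean at most one (Wang and Ramdas, 2022).

We write $\bar e_j(D)$ for the average of (4) over all $\binom nk$ splits, and $\bar R(a)$ for the resulting eBH set.

## 3 Method

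### 3.1 Derandomizing with a single fit

We take the randomness from the way the reference and test sets interleave. Sort the pooled data and let $b\subset[N]$ be the set of ranks occupied by $D$. We call $b$ the *label pattern*.

A *table* $h$ assigns a $k$-subset $h(b,z)$ of $[n]$ to each label pattern and seed. The *table split* trains on the reference points whose ranks within $D$ lie in $h(b,z)$, and then proceeds as in Section 2.2. See Algorithm S1.

This split depends on the very labels that conformal inference must hide from the learner. A count shows when that is harmless. Given the inliers, there are $B\binom{N_0}{n}$ pairs $(D,z)$ and $\binom{N_0}{k}$ possible training sets. On average, a training set is therefore compatible with $B/\kappa$ pairs. If that number is large, the learner cannot tell which pair occurred.

**Theorem 3.1.** *Draw a table whose entries are uniform and $4N^2$-wise independent. With probability at least $1-2^{-N}$, it has the following property. For every $\alpha$, every $m_0$, every learner and every distribution satisfying Assumption 2.1, the outcomes of the table split and the random split are within total variation distance*

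$$
4N^2\sqrt{\kappa(m_0)/B}.
$$

All proofs are in Supplementary Section S2.

**Corollary 3.2.** *There is a seed-free procedure with one fit such that, for every learner and under Assumption 2.1,*

$$
\mathrm{FDR}\le\alpha\frac{m_0}{m}+4N^2\sqrt\kappa,
\qquad
|\mathrm{Power}-\mathrm{Power}_{\text{random split}}|\le4N^2\sqrt\kappa .
$$

If $k/n$ is bounded away from one and $m$ is polynomial in $n$, then by (2) an excess $m_0-k$ of order $\log N$ makes the error negligible. Given such a lower bound on $m_0$, subtracting the error from $\alpha$ yields exact FDR control.

*Remark.* The table is not a hidden seed. It is fixed once and can be published, and the guarantee covers learners and distributions chosen with full knowledge of it. It can be stored and evaluated in time polynomial in $N$ and $\log B$; see Section S1.

### 3.2 The cost of derandomizing with few test inliers

When $\kappa$ is large, the obstacle affects all procedures.

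**Theorem 3.3.** *Suppose (3) holds. Consider a procedure with $K$ fits and $B$ seeds whose FDR is at most $\alpha$ for every learner when all $N$ observations are i.i.d. For every $\eta>0$ there are a learner and distributions $P_0,P_1$ such that, with independent inliers from $P_0$ and outliers from $P_1$:*

1. *with probability at least $1-KB/\kappa-\eta$, the learner separates on the random split, which then discovers exactly the outliers;*
2. *the procedure makes any discovery at all with probability at most $\alpha+\eta$.*

Thus, if $KB\ll\kappa$, the procedure does no better than a coin flip on a problem that the random split solves almost perfectly. The theorem covers cross-validation, bagging and full conformal methods, with any aggregation rule.

### 3.3 Reproducing the average over all splits

The next procedure matches the lower bound, and its validity needs no condition on $m_0$.

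For each test point $j$, a table lists several cyclic orders of $D\cup\{j\}$. The list depends only on the seed and on the pooled ranks of that set. Each arc of $c+1$ points containing $j$ defines a split: the other points of the arc calibrate, and the remaining $k$ points train. We average (4) over these splits and apply eBH. See Algorithm S2.

**Theorem 3.4.** *Fix $\varepsilon,\delta\in(0,1)$, $B\ge1$ and $m_*\le m$. For a suitable table, Algorithm S2 uses*

$$
K\le\frac{N^7}{\varepsilon^2\delta}\max\Big\{1,\frac{\kappa(m_*)}{B}\Big\}
$$

*fits, and its output $R$ satisfies the following for every learner under Assumption 2.1:*

1. *its FDR is at most $\alpha m_0/m$, whatever the value of $m_0$;*
2. *if $m_0\ge m_*$, then with probability at least $1-\delta$,*

$$
\bar R\big(\alpha/(1+\varepsilon)\big)\subseteq R\subseteq\bar R\big(\alpha/(1-\varepsilon)\big).
$$

For $m_0\ge k$, the exhaustive version of the method of Bashari et al. (2023) can therefore be approximated with polynomially many fits and no seed. The two bracketing sets do not depend on the table.

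To compare with Theorem 3.3, suppose the learner separates with probability at least $1-\delta$. By Markov's inequality, with probability at least $1-2\delta$ it separates on at least half the splits of $D$. Every outlier then has $\bar e_j\ge(c+1)/2$. If (3) holds with a factor of four to spare, Algorithm S2 finds all outliers with probability at least $1-3\delta$. So the budget $KB$ needed to retain power is $\max\{1,\kappa\}$, up to a factor polynomial in $N$.

### 3.4 Resisting a hostile choice of seed

One might accept a seed and ask only that the FDR be controlled however the analyst chooses it. This weaker goal meets the same barrier.

**Theorem 3.5.** *Consider a procedure with $K$ fits and any number of seeds, and fix $m_1\ge1$ and $\beta,\delta\in(0,1)$. Suppose it makes a discovery with probability at least $\beta$ whenever Assumption 2.1 holds with $m_1$ outliers and the learner separates on the random split with probability at least $1-\delta$. Then there are a one-class learner and exchangeable data without outliers for which*

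$$
\mathbb P(\text{some seed yields a discovery})\ge\beta\Big(1-\frac{K}{\delta\,\kappa(m)}\Big).
$$

All discoveries are false here, so the left side is the FDR of an analyst who searches over seeds. By (2), $\kappa(m)\ge(n/k)^{k-m}$ when $m\le k$.

### 3.5 One-class learners with independent data

The learner in Theorem 3.3 sees the pooled data, so it knows the pooled ranks of its training points. With independent data, a one-class learner can only estimate those ranks from the gaps between its training points. This moves the threshold.

Let $G$ be geometric on $\{1,2,\dots\}$ with mean $r>1$, and let $Z\mid G\sim\mathrm{Gamma}(G,1)$. Equivalently, $Z$ is exponential with mean $r$ and $G-1\mid Z\sim\mathrm{Poisson}((1-1/r)Z)$. These variables represent a gap in rank and the corresponding gap in value. Their mutual information is

$$
J(r)=r\log r-\gamma_{\rm E}(r-1)-\sum_{j\ge2}(1-1/r)^j\log j, \tag{5}
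$$

where $\gamma_{\rm E}$ is Euler's constant. With $H(\mu)=(1+\mu)\log(1+\mu)-\mu\log\mu$, define

$$
\Delta(q,\mu)=q\,J\Big(\frac{1+\mu}{q}\Big)-H(\mu).
$$

**Theorem 3.6.** *Let $n\to\infty$ with $k/n\to q\in(0,1)$, $m/n\to\mu\in[0,\infty)$ and $n^{-1}\log B\to\rho\in[0,\infty)$. Suppose the inliers are i.i.d. and independent of the outliers.*

*(a) Let $\rho>\Delta(q,\mu)$ and fix a sequence $\bar m_1=o(n)$. There are tables for which the total variation distance between the outcomes of the table split and the random split tends to zero. The convergence is uniform over $\alpha$, one-class learners, inlier distributions and all choices of at most $\bar m_1$ outliers.*

*(b) Let $\rho<\Delta(q,\mu)$ and suppose (3) holds. There is $\zeta>0$ with the following property. For any procedures with $K\le e^{\zeta n}$ that control the FDR as in Theorem 3.3, there are one-class learners and distributions $P_0,P_1$ for which the random split discovers exactly the outliers with probability $1-o(1)$, while the procedure makes a discovery with probability at most $\alpha+o(1)$.*

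The necessary seed length is therefore $n\max\{\Delta,0\}+o(n)$ nats, whether one fit or any subexponential number is allowed. The function $\Delta(q,\cdot)$ is strictly decreasing and has a unique zero $\mu_*(q)\in(0,q)$. This is the threshold for seed-free inference.

## 4 Numerical illustration

The following numbers are evaluations of our bounds, not simulations. We use the synthetic design of Bashari et al. (2023): $n=2000$, $k=1000$, $\alpha=0.1$ and 100 outliers.

Their test set has $m_0=900$ inliers, so $2^{100}\le\kappa\le2^{108}$. By Theorem 3.3, every valid seed-free procedure with at most $10^{28}$ fits has trivial power on some problem where `AdaDetect` is exactly right 99% of the time. With one fit, 93 random bits are too few. By Theorem 3.1, 200 bits reproduce `AdaDetect` to within $10^{-6}$. A uniform split uses about 1994 bits.

Adding 200 inliers to the test set gives $\kappa<10^{-28}$. One fit with no seed then reproduces the FDR and power of `AdaDetect` to within $10^{-6}$, for every learner.

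For one-class learners and an even split, $J(2)\approx0.301$ and $\mu_*(1/2)\approx0.037$. Testing a single point requires about $0.217n$ random bits.

## 5 Discussion

The randomness of a conformal split is a resource that a large test set can supply. When the test set is too small, the shortfall must be covered by a seed or by refitting. For general learners, each missing bit doubles the number of fits.

Several limitations remain. A seed-free output can still change when the data change, and the one-fit rule depends on an arbitrary public table. Theorem 3.4 largely removes the second dependence, but its table, like that of Theorem 3.6, has no known short description. The lower bounds use learners tailored to the procedure, so they rule out black-box guarantees but not cheaper methods for particular learners. Finally, Theorem 3.6 identifies the threshold and the seed length, but not the best exponent $\zeta$ for the number of fits.

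---

# Supplementary Material

## S1 Algorithmic details

**Algorithm S1: table split.**

1. Sort $W$ and record the label pattern $b$.
2. Let $S$ be the reference points whose ranks within $D$ lie in $h(b,z)$.
3. Fit $\mathcal A(S,W\setminus S)$, calibrate on $D\setminus S$, and apply BH at level $\alpha$.

A table with $t$-wise independent uniform entries can be built in the standard way. Write $\binom nk$ as a product of primes, with repetition; each is at most $n$. For each factor $p$, draw an independent uniform polynomial of degree less than $t$ over a field of characteristic $p$ with at least $2^NB$ elements. Evaluate it at an injective encoding of $(b,z)$ and keep one coordinate in $\mathbb F_p$. Together these digits index a $k$-subset of $[n]$.

**Algorithm S2: e-values from cyclic orders.** The table assigns $M$ cyclic orders of $E$ to each pair $(E,z)$, where $E$ is an $(n+1)$-subset of $[N]$.

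1. Sort $W$ and identify it with $[N]$.
2. For each $j\in T$, look up the $M$ orders of $E=D\cup\{j\}$.
3. In each order, take the $c+1$ arcs $A$ of length $c+1$ that contain $j$. For each arc compute $e_j(E\setminus A,D)$.
4. Let $\hat e_j(D)$ be the mean of these $M(c+1)$ values. Apply eBH at level $\alpha$.

## S2 Mathematical proofs

Write $Q=\binom{N_0}{n}$, so that $\binom{N_0}{k}=\kappa Q$. Let $O$ be the set of outliers. Under Assumption 2.1, given $(W,O)$, the reference set is uniform among the $Q$ subsets of size $n$ of $I=W\setminus O$.

Given $W$, identified with $[N]$, the learner affects Algorithms S1 and S2 only through a map $S\mapsto\sigma_S$. Here $\sigma_S$ is the weak order on $[N]$ induced by the scores. There are at most $N^N$ weak orders.

### Proof of Theorem 3.1 and Corollary 3.2

We use the following inequality of Bellare and Rompel (1994). If $t\ge4$ is even and $X$ is a sum of $t$-wise independent variables in $[0,1]$, then for $u>0$,

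$$
\mathbb P(|X-\mathbb EX|\ge u)\le8\big((t\,\mathbb EX+t^2)/u^2\big)^{t/2}.
$$

Fix $O\subset[N]$ with $|O|\le m$, a $k$-subset $S$ of $I$, a weak order $\sigma$, a level $\alpha$ and an outcome $\xi$. Let $X_\xi$ count the pairs $(D,z)$ such that $S\subset D\subset I$, the analysis with training set $S$ and scores $\sigma$ has outcome $\xi$, and the table selects $S$.

Only the last condition involves the table. So $X_\xi$ is a sum of $t$-wise independent indicators, with $t=4N^2$, and

$$
\sum_\xi\mathbb EX_\xi=B\binom{N_0-k}{n-k}\Big/\binom nk=\frac B\kappa=:\Lambda .
$$

Except with probability $8\cdot2^{-t}$,

$$
|X_\xi-\mathbb EX_\xi|\le2\sqrt{t\,\mathbb EX_\xi+t^2}\le2\sqrt{t\,\mathbb EX_\xi}+2t. \tag{S1}
$$

There are at most $N^2$ outcomes. BH depends on $\alpha$ only through comparisons with $m(c+1)$ numbers, so at most $N^2$ levels need to be considered. In total there are at most $4^NN^{N+4}$ choices of $(O,S,\sigma,\alpha,\xi)$. Since $N\ge3$, we have $8\cdot4^NN^{N+4}2^{-t}\le2^{-N}$. Fix a table for which (S1) holds for all choices.

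Now take any learner and condition on $(W,O)$. Set $\sigma=\sigma_S$ for each $S$. The probability of $\xi$ is $(BQ)^{-1}\sum_SX_\xi$ under the table split and $(BQ)^{-1}\sum_S\mathbb EX_\xi$ under the random split. There are $\kappa Q$ sets $S$. By (S1) and the Cauchy–Schwarz inequality, the total variation distance is at most

$$
\frac{N\sqrt{t\Lambda}+N^2t}{\Lambda}=x+x^2,\qquad x=\frac{2N^2}{\sqrt\Lambda}.
$$

The distance is also at most one, so it is at most $2x$. Averaging over $(W,O)$ proves the theorem.

The corollary is the case $B=1$, because the false and true discovery proportions are $[0,1]$-valued functions of the outcome. ∎

### Proof of Theorem 3.4

**Lemma S1.** *Fix the scores of a set $A$ of $c+1$ points and of $m-1$ other test points. For $i\in A$, let $e_i$ be the value of (4) when $i$ is a test point and $A\setminus\{i\}$ is the calibration set. Then $\sum_{i\in A}e_i\le c+1$.*

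*Proof.* Let $u(t)$ and $v(t)$ count the scores at least $t$ in $A$ and among the other test points. If $t\le s(i)$, then in the analysis of $i$,

$$
(n_{\rm cal}(t),n_{\rm test}(t))=(u(t)-1,v(t)+1).
$$

This pair does not depend on $i$. Let $t^*$ be the smallest score at which it meets the threshold criterion, or $\infty$ if there is none. Then $s(i)\ge\hat t$ if and only if $s(i)\ge t^*$, and in that case $\hat t=t^*$. Thus $u(t^*)$ of the $e_i$ equal $(c+1)/u(t^*)$, and the others vanish. ∎

This proof works for any criterion based on the two counts, including the BH criterion $m(1+n_{\rm cal}(t))\le\alpha(c+1)n_{\rm test}(t)$. For that criterion, $\mathbb 1\{j\in R\}/\max\{1,|R|\}\le\alpha e_j/m$. This gives the FDR bound of Section 2.2 with tied scores.

*Validity.* Fix any table, $W$, $z$ and an $(n+1)$-set $E$. Each cyclic order has $n+1$ arcs of length $c+1$. The scores fitted on $E\setminus A$ do not depend on which point of $A$ is the test point. Lemma S1 gives

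$$
\sum_{i\in E}\hat e_i(E\setminus\{i\})\le\frac{M(n+1)(c+1)}{M(c+1)}=n+1 .
$$

A test inlier $j$ is uniform on $E=D\cup\{j\}$, given $E$ and the other test points. Hence $\mathbb E\hat e_j\le1$, and part 1 follows.

*Approximation.* Put $\kappa_+=\max\{1,\kappa(m_*)/B\}$ and $M=\lceil2N^5\kappa_+/(\varepsilon^2\delta)\rceil$. The number of fits is $m(c+1)M\le N^2M/4$, which satisfies the stated bound. Draw all cyclic orders independently and uniformly.

Fix $O$ with $m_0\ge m_*$, and fix a map $S\mapsto\sigma_S$ on the $k$-subsets of $I$. Call $(E,z)$ *bad* if some $i\in E$ with $E\setminus\{i\}\subset I$ has

$$
|\hat e_i(E\setminus\{i\})-\bar e_i(E\setminus\{i\})|>\varepsilon .
$$

The arc having $i$ in a given position consists of $i$ and a uniform $c$-subset of $E\setminus\{i\}$. So $\hat e_i$ is a mean of $M$ independent variables in $[0,N]$ with expectation $\bar e_i$. By Hoeffding's inequality, a pair is bad with probability at most $p=2N\exp(-2M\varepsilon^2/N^2)$.

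These events are independent across pairs, and at most $mBQ$ pairs can be bad. With $u=\delta BQ/N$, the Chernoff bound gives

$$
\mathbb P(\text{at least }u\text{ bad pairs})\le(eN^2p/\delta)^u\le\exp(-3N^2\kappa_+BQ).
$$

The last step uses $\log(2eN^3/\delta)\le N^3/\delta$.

For each $m_0\ge m_*$, the number of choices of $O$ and of the map is at most $2^NN^{N\kappa Q}\le\exp(2N^2\kappa_+BQ)$. The total failure probability is at most $Ne^{-N^2}<1$. Hence some table has fewer than $u$ bad pairs for every choice.

Each bad pair affects at most $N$ of the $BQ$ equally likely pairs $(D,z)$. With probability at least $1-\delta$, therefore, $|\hat e_j-\bar e_j|\le\varepsilon$ for all $j\in T$.

On this event, let $\ell=|\bar R(\alpha/(1+\varepsilon))|$. Each member of that set has

$$
\hat e_j\ge\frac{(1+\varepsilon)m}{\alpha\ell}-\varepsilon\ge\frac{m}{\alpha\ell},
$$

so the set is contained in $R$. Likewise, each $j\in R$ has $\bar e_j\ge(1-\varepsilon)m/(\alpha|R|)$, which gives the other inclusion. ∎

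### Proof of Theorem 3.3

The *zero run* of a procedure on $(D,T,z)$ is the run in which every call returns the zero function.

**Lemma S2.** *There are arbitrarily large finite sets $\Omega\subset\mathbb R^d$ with the following property. In every zero run on distinct data from $\Omega$, each point of $\Omega$ that appears in a call belongs to $D\cup T$.*

*Proof.* Draw the points of $\Omega$ independently from an atomless distribution. Given $(D,T,z)$, the calls involve finitely many points, and the other points of $\Omega$ avoid them almost surely. There are finitely many choices of $(D,T,z)$. ∎

Take such an $\Omega$ of large even size $L$, and divide it into halves $\Omega_0$ and $\Omega_1$. Let $P_0$ and $P_1$ be uniform on these halves. Ties have probability at most $\tau=N^2/L$. Call $(D,T)$ *admissible* if its points are distinct, $D\subset\Omega_0$, and $T$ has $m_0$ points in $\Omega_0$ and $m_1$ in $\Omega_1$.

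Define the learner to return zero on every call made in some zero run on admissible data. On all other calls it returns $\mathbb 1_{\Omega_1}$.

*Part 1.* Condition on the pooled set $W$ of admissible data. By Lemma S2, a call $(S,W\setminus S)$ can occur only in zero runs whose pooled set is $W$. There are $BQ$ such admissible runs, and they make at most $KBQ$ calls. The random split is uniform over $\kappa Q$ training sets. So the learner fails to separate with conditional probability at most $KB/\kappa$.

*Part 2.* By induction over the calls, the run on admissible data is the zero run. Choose $\Omega_1$ uniformly at random. Given that there are no ties, $(D,T)$ is then a uniform pair of disjoint subsets of $\Omega$ of sizes $n$ and $m$.

The same conditional law arises from i.i.d. uniform data on $\Omega$. For those data, FDR control with the constant zero learner says that the zero run makes a discovery with probability at most $\alpha$. Hence, for some fixed $\Omega_1$, the probability of a discovery under $(P_0,P_1)$ is at most $\alpha/(1-\tau)+\tau$. Taking $L$ large proves both parts. ∎

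### Proof of Theorem 3.5

Fix a set $W$ of $N$ points, and let $\beta'$ be the claimed lower bound. We build a list $\mathcal F$ of training sets with prescribed score functions, and a family $\mathcal G$ of $n$-subsets of $W$. Both start empty, and we maintain two properties:

- $|\mathcal F|\le K|\mathcal G|$;
- for each $D\in\mathcal G$, some seed gives a run on $(D,W\setminus D)$ that uses only the answers in $\mathcal F$ and makes a discovery.

Suppose $|\mathcal G|<\beta'\binom Nn$. For an $m_1$-subset $O$ of $W$, let $\mathcal A_O$ be the one-class learner that follows $\mathcal F$ and otherwise returns $\mathbb 1_O$. Draw $O$ uniformly, then an $n$-set $D\subset W\setminus O$ uniformly, and then a $k$-set $S\subset D$ uniformly.

Both $D$ and $S$ are marginally uniform, so

$$
\mathbb P(S\in\mathcal F)\le K\binom Nn\Big/\binom Nk=K/\kappa(m).
$$

By Markov's inequality, $\mathbb P(S\in\mathcal F\mid O)\le\delta$ with probability at least $1-K/(\delta\kappa(m))$. For such $O$, the hypothesis of the theorem applies to $\mathcal A_O$. The overall probability of a discovery is thus at least $\beta'$, which exceeds $\mathbb P(D\in\mathcal G)$.

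Some run with $D\notin\mathcal G$ therefore makes a discovery. Add $D$ to $\mathcal G$, and add the calls and answers of that run to $\mathcal F$. They are consistent with the earlier entries, so both properties persist.

The process ends with $|\mathcal G|\ge\beta'\binom Nn$. Extend $\mathcal F$ by zero to obtain the learner, and let the data be a uniformly random permutation of $W$. ∎

### Proof of Theorem 3.6

We first measure how much the values of selected order statistics reveal about their ranks.

Let $x=\{x_1<\dots<x_k\}\subset[N]$. Write $g_i=x_i-x_{i-1}$ for $1\le i\le k+1$, with $x_0=0$ and $x_{k+1}=N+1$. Under $\mathbb P_x$, let $Y$ be the vector of order statistics of ranks $x$ among $N$ independent uniforms. If $d_1,\dots,d_{k+1}$ are its spacings in $[0,1]$, its density is

$$
f_x=N!\prod_{i=1}^{k+1}\frac{d_i^{\,g_i-1}}{(g_i-1)!}.
$$

For uniform $x$, the vector $Y$ has the law $\mathbb P_*$ of $k$ sorted independent uniforms, with density $k!$.

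**Lemma S3.** *Let $k\to\infty$ and $N/k\to r\in(1,\infty)$.*

*(i) For uniform $x$, $k^{-1}\log(f_x(Y)/k!)\to J(r)$ in probability.*

*(ii) For each $\eta>0$ there is $\zeta'>0$ such that the following holds for large $k$. Every family $\mathcal C$ of at most $e^{k(J(r)-\eta)}$ sets $x$ admits a set $\mathcal B$ with $\mathbb P_x(\mathcal B)\ge1-e^{-\zeta'k}$ for all $x\in\mathcal C$, and with $\mathbb P_*(\mathcal B)=o(1)$ uniformly in $\mathcal C$.*

*Proof.* Write $X\approx X'$ if, for each fixed $\theta>0$, $\mathbb P_x(|X-X'|>\theta)$ is exponentially small in $k$, uniformly in $x$.

Represent $d_i=Z_i/Z_+$, where the $Z_i\sim\mathrm{Gamma}(g_i,1)$ are independent and $Z_+=\sum_iZ_i$. Let $\gamma_g$ be the $\mathrm{Gamma}(g,1)$ density and $\chi(g)$ its differential entropy. Then

$$
\log\frac{f_x(Y)}{k!}=\log\frac{N!}{k!}-(N-k)\log Z_++Z_++\sum_i\log\gamma_{g_i}(Z_i).
$$

We have $Z_+/N\approx1$. By Stirling's formula, the sum of the first three terms, divided by $k$, is $\approx1+\log r$.

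Stirling's formula also gives $\gamma_g\le g^{-1/2}$. So $V_g=-\log(\sqrt g\,\gamma_g(Z))$ is nonnegative for $Z\sim\gamma_g$. By Cauchy–Schwarz with weight $1+(z-g)^2/g$,

$$
\mathbb Ee^{V_g/2}=g^{-1/4}\int\sqrt{\gamma_g}\le g^{-1/4}\sqrt{2\cdot\pi\sqrt g}=\sqrt{2\pi}.
$$

It follows that $0\le\chi(g)-\frac12\log g\le\log(2\pi)$, and Bernstein's inequality applies uniformly in the $g_i$. Therefore

$$
\frac1k\log\frac{f_x(Y)}{k!}\approx1+\log r-\frac1k\sum_i\chi(g_i). \tag{S2}
$$

*Part (i).* For uniform $x$, the $g_i$ are i.i.d. geometric variables with parameter $p=(k+1)/(N+1)$, conditioned to sum to $N+1$. The conditioning event has probability $p\,\mathbb P(\mathrm{Bin}(N+1,p)=k+1)\ge p/(N+2)$. Exponential concentration survives this conditioning. Thus, for every function $u(g)=O(1+\log g)$,

$$
k^{-1}\sum_iu(g_i)\to\mathbb Eu(G)\quad\text{in probability}. \tag{S3}
$$

The limit in (S2) is therefore $1+\log r-\mathbb E\chi(G)$. This is the mutual information of $G$ and $Z$, since $Z$ has entropy $1+\log r$. Formula (5) follows from

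$$
\mathbb E\chi(G)=r+\mathbb E\log(G-1)!-\mathbb E[(G-1)\log Z],
$$

together with $\mathbb E\log(G-1)!=\sum_{j\ge2}(1-1/r)^j\log j$ and

$$
\mathbb E[(G-1)\log Z]=(1-1/r)\,\mathbb E[Z\log Z]=(r-1)(\log r+1-\gamma_{\rm E}).
$$

*Part (ii).* Some sets $x$ make (S2) smaller than $J(r)$. We construct a single test that detects all of them.

Let $\theta=\eta/(4(r+3))$. The sequence $(\chi(g)-\theta g)_+$ is eventually zero. By the Stone–Weierstrass theorem on $\mathbb N\cup\{\infty\}$, it is uniformly within $\theta$ of a finite sum $u(g)=\sum_{\ell\ge0}a_\ell2^{-\ell g}$. Hence

$$
\chi(g)-\theta g-\theta\le u(g)\le\chi(g)+\theta .
$$

The function $\varphi(z)=\sum_\ell a_\ell e^{-(2^\ell-1)z}$ is bounded and Lipschitz on $[0,\infty)$, and $\int\varphi\gamma_g=u(g)$.

Put $\Phi(Y)=k^{-1}\sum_i\varphi((N+1)d_i)$. Since $\sum_i|(N+1)d_i-Z_i|=|N+1-Z_+|$, Hoeffding's inequality gives $\Phi\approx k^{-1}\sum_iu(g_i)$. By (S3), the set $\mathcal B_0=\{\Phi>\mathbb E\chi(G)+2\theta\}$ has $\mathbb P_*(\mathcal B_0)\to0$.

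Now fix any $x$. Except with exponentially small probability, $Y\notin\mathcal B_0$ implies

$$
k^{-1}\sum_i\chi(g_i)\le\mathbb E\chi(G)+(r+3)\theta+\eta/8 .
$$

By (S2), and again up to an exponentially small probability, $Y$ then lies in

$$
\mathcal B_x=\{f_x/k!\ge e^{k(J(r)-\eta/2)}\}.
$$

Markov's inequality gives $\mathbb P_*(\mathcal B_x)\le e^{-k(J(r)-\eta/2)}$. The set $\mathcal B=\mathcal B_0\cup\bigcup_{x\in\mathcal C}\mathcal B_x$ has the required properties. ∎

Below, $r=(1+\mu)/q$ and $\Delta=\Delta(q,\mu)$. Note that $n^{-1}\log\binom Nn\to H(\mu)$.

**Proof of part (b).** Let $\eta=(\Delta-\rho)/(3q)$, and take $\zeta'$ from Lemma S3. Choose $0<\zeta<\min\{q\zeta',(\Delta-\rho)/3\}$.

Start with a very large set from Lemma S2, and color each of its $N$-subsets $W$. For each label pattern and seed, the color records the pooled ranks of all $k$-subsets of $W$ used as training sets in the zero run. The number of colors is finite and does not depend on the size of the starting set. By Ramsey's theorem, there is a subset $\Omega$ of any prescribed even size $L$ whose $N$-subsets all have one color.

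On $\Omega$, each pair $(b,z)$ thus determines at most $K$ rank sets $x$. Together they form a family $\mathcal C$ with

$$
|\mathcal C|\le KB\binom Nn\le e^{k(J(r)-\eta)}
$$

for large $n$. Take $\mathcal B$ from Lemma S3(ii).

Identify the points of $\Omega$, in order, with $L$ equal cells of $[0,1]$. For fixed $n$ there are finitely many possible families $\mathcal C$, and all the laws $\mathbb P_x,\mathbb P_*$ have bounded densities. For large $L$, we can therefore replace $\mathcal B$ by a union of grid cubes while changing each of its probabilities by at most $1/(nK)$. We also take $L\ge N^3$.

Divide $\Omega$ into halves and define $P_0,P_1$ as in Theorem 3.3. The learner returns $\mathbb 1_{\Omega_1}$ if its training set is a $k$-subset of $\Omega$ whose sorted cells lie outside $\mathcal B$. Otherwise it returns zero.

Choose the halves at random. The data are then within $o(1)$ in total variation of an i.i.d. uniform sample from $\Omega$, which we generate from uniforms on $[0,1]$. The learner fails to separate on the random split with probability at most $\mathbb P_*(\mathcal B)+o(1)=o(1)$.

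The pair $(b,z)$ is independent of the uniform order statistics. So the actual run differs from the zero run with probability at most $Ke^{-\zeta'k}+o(1)=o(1)$. By FDR control, it makes a discovery with probability at most $\alpha+o(1)$.

By Markov's inequality, a $1-o(1)$ fraction of the choices of $\Omega_1$ have separation probability $1-o(1)$. At least one of those choices has discovery probability at most $\alpha+o(1)$. ∎

**Proof of part (a).** Draw the table entries independently and uniformly, and condition on the outliers. By the quantile transform, we may represent the inliers as independent uniforms and the outliers as fixed positions in $[0,1]$.

*Step 1: discretization.* Divide $[0,1]$ into $L=N^3$ equal cells, and let $v$ list the cells of the outliers. Let $\mathcal E$ be the event that the inliers occupy distinct cells, none of them in $v$. Then $\mathbb P(\mathcal E^c)\le1/N$.

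Let $\omega$ record the cells of the reference points and those of the test inliers. Let $y$ be the set of training cells. On $\mathcal E$, the label pattern is a function of $(\omega,v)$. Under either splitting rule, the positions of the inliers within their cells remain independent uniforms.

Condition on these positions for the $k$ training points, listed in order. The learner is now a map from $y$ to a score function $s$.

*Step 2: a small net.* For a score function $s$, a level $\alpha$ and a set $\Xi$ of outcomes, let $\psi(\omega,y)$ be the conditional probability that the outcome lies in $\Xi$. We claim that all such functions lie within $1/N$, in supremum norm, of a family $\mathcal N$ of $[0,1]$-valued functions with $\log|\mathcal N|\le N^{O(1)}$.

To see this, draw $N^6$ independent uniform points in each cell, and replace the law of the score in that cell by its empirical law. For fixed $(\omega,y)$ the cells are distinct, so the new value of $\psi$ is unbiased. It depends on at most $N^7$ draws, each of which changes it by at most $N^{-6}$.

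By McDiarmid's inequality, the error exceeds $1/N$ with probability at most $2e^{-2L}$. There are at most $4^L$ pairs $(\omega,y)$, so some draw works for all of them. The resulting function is determined by $\Xi$, by one of at most $N^2$ classes of levels, and by a weak order on $LN^6+m_1$ scores. This proves the claim.

*Step 3: the discrepancy.* Write $a=(b,z)$. For a $k$-subset $\pi$ of $[n]$, let $y_\pi(\omega)$ be the reference cells with ranks $\pi$. Define

$$
X_{a,y,\psi}(\pi)=\sum_{\omega:\,y_\pi(\omega)=y}\mathbb P(\mathcal E,\omega,a)\,\psi(\omega,y),
$$

and let $w_{a,y}(\pi)$ be the same sum with $\psi\equiv1$.

The expectation of $X_{a,y,\psi}(h(a))$ over the table is the corresponding term for the random split. Hence, for every learner, the total variation distance is at most $\Gamma_v(h)+3/N$, where

$$
\Gamma_v(h)=\sum_y\max_{\psi\in\mathcal N}\Big|\sum_a\big[X_{a,y,\psi}(h(a))-\mathbb EX_{a,y,\psi}(h(a))\big]\Big| .
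$$

Put $p_0=k!/L^k$ and $\theta=(\rho-\Delta)/4$. We have $\sum_a\mathbb Ew_{a,y}\le p_0$, and there are at most $1/p_0$ sets $y$. Split each $X_{a,y,\psi}$ according to whether $w_{a,y}\le e^{-\theta n}p_0$.

The small parts are independent over $a$, are bounded by $e^{-\theta n}p_0$, and have total variance at most $e^{-\theta n}p_0^2$. Bernstein's maximal inequality then gives

$$
\mathbb E\Gamma_v(h)\le\sqrt{2e^{-\theta n}\log(2|\mathcal N|)}+e^{-\theta n}\log(2|\mathcal N|)+2\,\mathbb P\big(\mathcal E,\ w_{a,y}(\pi)>e^{-\theta n}p_0\big). \tag{S4}
$$

In the last term, $(a,\pi,y)$ is generated by the random split. The first two terms tend to zero.

*Step 4: the last term of (S4).* Let $o$ be the set of ranks of the outliers within $T$. It takes at most $\binom m{m_1}=e^{o(n)}$ values. The pair $(b,o)$ determines the label pattern of the $N_0$ inliers alone. That pattern is uniform over $Q$ values and independent of their order statistics. Together with $\pi$, it determines the ranks $x$ of the training points among the inliers.

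Use the notation of Lemma S3 with $N_0$ in place of $N$, and let $\bar f_x$ be the average of $f_x$ over each grid cube. Then

$$
\mathbb P(\mathcal E,a,o,y\mid\pi)\le\frac{\bar f_x(y)}{L^kBQ}.
$$

For nonnegative functions $f$ and $f'$, the integral of $f$ over $\{f<e^{-\theta n}f'\}$ is at most $e^{-\theta n}\int f'$. We apply this twice. Outside an event of probability $2e^{-\theta n}$, we have on $\mathcal E$

$$
w_{a,y}(\pi)\le e^{\theta n}\binom m{m_1}\mathbb P(\mathcal E,a,o,y\mid\pi),
\qquad
\bar f_x(y)\le e^{\theta n}f_x(Y).
$$

The set $x$ is uniform, $N_0/k\to r$ and $n^{-1}\log Q\to H(\mu)$. By Lemma S3(i), with probability tending to one,

$$
\frac{w_{a,y}(\pi)}{p_0}\le e^{2\theta n+o(n)}\frac{f_x(Y)}{k!\,BQ}\le e^{n(\Delta-\rho+3\theta)}=e^{-\theta n}.
$$

Thus $\mathbb E\Gamma_v(h)\to0$, uniformly in $v$ and in $m_1\le\bar m_1$.

*Step 5: one table for all outliers.* Changing the entry $h(a)$ changes $\Gamma_v$ by at most $2\mathbb P(\mathcal E,a)$. These probabilities sum to at most one, and each is at most $p_1=\binom m{m_1}/(BQ)$. Since $\rho+H(\mu)>qJ(r)\ge0$, the bound $p_1$ is exponentially small.

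By McDiarmid's inequality, $\Gamma_v$ exceeds its mean by $1/N$ with probability at most $\exp(-1/(2N^2p_1))$. There are at most $(L+1)^N$ lists $v$. A union bound gives a table with $\max_v\Gamma_v(h)=o(1)$. ∎

**The threshold $\mu_*(q)$.** The entropy of $G$ is $H(r-1)$. Therefore

$$
\Delta=[\,qH(r-1)-H(\mu)\,]-q\,\mathrm{Ent}(G\mid Z).
$$

The bracket has derivative $H'(r-1)-H'(\mu)<0$ in $\mu$, because $r-1>\mu$ and $H$ is strictly concave. It vanishes at $\mu=q$.

The conditional entropy is the average entropy of a Poisson law whose mean is $r-1$ times a standard exponential variable. It is positive and nondecreasing in $r$. Hence $\Delta(q,\cdot)$ is strictly decreasing, with $\Delta(q,0)=qJ(1/q)>0$ and $\Delta(q,q)<0$. It is continuous by (5), so it has a unique zero in $(0,q)$. ∎
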